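# Sample Size Needed by Distance-Based Case-Specific Smoothing to Match the Best Common Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Case-specific smoothing chooses the bandwidth of a kernel classifier from the labeled distances between the query point and the training sample, and so avoids cross validation. We find how many observations this can cost. We consider two classes with arbitrary densities on $R^d$, the Gaussian kernel, and a fixed Euclidean metric. The benchmark is the smallest value, over common bandwidths $h$, of the excess risk with $n$ observations plus a sparsity term, which is of order at most $1/n+1/(nh^d)$ on the unit cube. For $d\ge3$, a distance-based rule with $N$ observations can match this benchmark uniformly over distributions, up to a constant factor and a vanishing remainder, if and only if $N/n^{(d-1)/2}\to\infty$. Ghosh's rule attains this limit when its search interval is suitably chosen. For $d\le2$, $N=n$ suffices against all bandwidths whose sparsity term vanishes uniformly. For $d\ge4$ and $N=n$, every distance-based rule can have an error rate near $1/2$ when a common bandwidth has an error rate near $0$.**

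***Index Terms*—Bandwidth, Bayes risk, cross validation, kernel discriminant analysis, nearest neighbor, oracle inequality, sample size.**

## I. Introduction

Kernel discriminant analysis [13] assigns an observation to the class with the largest weighted kernel density estimate. Consider two classes labeled $Y=\pm1$, and suppose that the distribution $\mu$ of the measurement vector $X\in R^d$ has a density. With $K(z)=\exp(-\|z\|^2/2)$ and $n$ independent training observations, the rule with common bandwidth $h$ is
$$\delta_{n,h}(x)=\operatorname{sgn}\sum_{i=1}^n Y_iK\{(x-X_i)/h\}.$$
Put $g(x)=E(Y\mid X=x)$, $s(x)=\operatorname{sgn}g(x)$, and $d\nu=|g|\,d\mu$. The expected misclassification rate of a rule $\delta$ exceeds the Bayes risk by
$$\mathcal E(\delta)=\int P\{\delta(x)\ne s(x)\}\,\nu(dx).$$

A good common bandwidth can be found offline. Suppose that $n$ further observations are used for validation. The score at each of them is an exponential sum in $h^{-2}$ with at most $n-1$ zeros, so only $O(n^2)$ classifications have to be compared. Thus, in any dimension, $2n$ observations give the excess risk $\inf_h\mathcal E(\delta_{n,h})+O(\sqrt{\log n/n})$ [7, Ch. 25].

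Ghosh [10] proposed to omit this step and to use, for each $x$, the bandwidth at which the two density estimates at $x$ differ most significantly. This rule sees the sample only through the pairs $(\|X_i-x\|,Y_i)$. We call a possibly randomized rule *distance-based* if its decision at $x$ depends only on $x$ and these pairs. The class also contains weighted nearest neighbor rules, the adaptive nearest neighbor rule of [1], local radial regression [3], and pointwise selectors of Lepski's type [14] with spherical kernels. It does not contain rules tuned by cross validation.

In the experiments of [10], case-specific smoothing was competitive with the cross-validated bandwidth. This suggests a question. *How many observations does a distance-based rule need to be sure of doing about as well as the best common bandwidth does with $n$?*

Earlier comparisons do not answer it. The risk expansions in [2], [11], and [12] concern a fixed smooth problem. Balsubramani *et al.* [1] showed that their rule nearly matches the guarantees given in [5] for every fixed number of neighbors, but this compares upper bounds and not actual risks. Cattaneo *et al.* [4] obtained a minimax lower bound for distance-based regression along irregular boundaries. Devroye and Lugosi [8] studied the opposite difficulty, that of competing with the best variable bandwidth in density estimation.

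Here we show that, for $d\ge3$ and in the sense made precise below, the answer is $n^{(d-1)/2}$. Section II gives the upper bounds, and Section III gives the lower bound. Section IV considers equal sample sizes and the nearest neighbor benchmark. Proofs are in the Appendix.

## II. Case-Specific Rules That Match the Best Common $h$

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences. Divide $R^d$ into cubic cells $Q$ of side $h$, and define
$$\kappa=\kappa(n,h)=\sum_Q\min\{\mu(Q),1/n\},\qquad \Delta(n,h)=\mathcal E(\delta_{n,h})+\kappa(n,h).$$
The sparsity term $\kappa$ is small when most of the mass lies in cells that receive many observations. One always has $\kappa\ge1/n$. If $\mu$ lives on the unit cube, then $\kappa\le(2+1/h)^d/n$. For any fixed $\mu$, $\kappa\to0$ when $n\to\infty$ and $nh^d\to\infty$. Our benchmark is $\Delta(n,h)$. We also put
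$$M=\begin{cases}n^{(d-1)/2},& d\ge3,\\ n\,\kappa^{1/4},& d\le2,\end{cases}$$
so that $M\ge n^{3/4}$ in all cases.

Now take a sample of size $N$, and index it so that its distances from $x$ are $D_1<\dots<D_N$. For a bandwidth $t$, let $w_i=\exp(-D_i^2/2t^2)$. The measure of evidence in [10] is
$$\alpha_t(x)=\frac{|\sum_i w_iY_i|}{\sqrt{v_++v_-}},\qquad v_y=\frac{N_y}{N_y-1}\sum_{i:Y_i=y}(w_i-\bar w_y)^2 .$$
Here $N_y$ is the size of class $y$, $\bar w_y$ is its mean weight, and $v_y=0$ if $N_y\le1$. Ghosh's rule $\delta^*_{N,k}$ maximizes $\alpha_t(x)$ over $[D_1/3,D_k/3]$, and returns the sign of $\sum w_iY_i$ at the maximizer. Our results also hold if the search is restricted to a finite grid containing $D_k/3$.

A common bandwidth may pool all $n$ observations, and so it can place its class boundary with precision about $n^{-1/2}$. About $n^{(d-1)/2}$ balls of this radius are needed to cover a hypersurface. One may therefore expect neighbors to reproduce the decision once most of these balls contain several observations. The following theorem confirms this without any assumption on the boundary.

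*Theorem 1:* If $\mu$ has a density, then for all $n\ge1$, $h>0$, $1\le k\le N$, and $T\ge1$,
$$\mathcal E(\delta^*_{N,k})\le C\left\{e^{4T^2}\Delta(n,h)+k^{-1/11}+\Big(\frac{kM}{TN}\Big)^{1/(d+2)}\right\}.$$

The rule depends on none of $n$, $h$, and $T$, so the bound can be minimized over them. Since the Gaussian kernel rule is universally consistent [7, Th. 10.1], one can fix $n$ and $h$ with $\Delta(n,h)$ arbitrarily small. Hence $\delta^*_{N,k}$ is consistent whenever $k\to\infty$ and $k/N\to0$. This recovers the two-class consistency theorem of [10] without continuity of the densities.

A smaller remainder is available if one uses the first significant neighborhood instead of the most significant one. Let $\delta^\circ_N$ be the rule of [1]. It finds the least $i$ with $|Y_1+\dots+Y_i|\ge a\sqrt{i\log N}$, and returns the sign of this sum. If there is no such $i$, its decision is arbitrary. We take $a$ to be a sufficiently large absolute constant.

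*Theorem 2:* If $\mu$ has a density, then for all $n\ge1$, $h>0$, and $N\ge3$,
$$\mathcal E(\delta^\circ_N)\le C\left\{\Delta(n,h)+\sqrt{M/N}\,(\log N)^C\right\}.$$

## III. Limits of Distance-Based Smoothing

Poor density estimates can give a good classifier [9], [11], and our lower bound exploits this. Place most of the mass in a slab of thickness about $n^{-1/2}$, whose two faces favor opposite classes. Outside the slab, place four small clusters. They can be arranged so that one bandwidth gives the upper face to the first class, while another gives it to the second class. A validation sample easily shows which bandwidth is right. However, interchanging the labels of the two faces hardly changes the labeled distances from any point of the slab.

*Theorem 3:* Let $d\ge2$ and $0<\epsilon<1/2$. There are positive constants $c_\epsilon$ and $C_\epsilon$, depending only on $d$ and $\epsilon$, with the following property. Let $n\ge C_\epsilon$, $N\ge1$, and
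$$\omega=\min\left\{1,\;c_\epsilon\sqrt{n^{(d-1)/2}/N}\right\}.$$
Then there are two distributions $P_+$ and $P_-$, with equal priors, continuous compactly supported class densities, and the same $\mu$, such that:

1) under each of them, $\inf_h\Delta(n,h)\le\epsilon\omega+C_\epsilon/n$;
2) every distance-based rule using $N$ observations has excess risk at least $(1/2-\epsilon)\omega$ under one of them.

If $\omega=1$, both distributions have Bayes risk zero.

This bound applies even to rules that know $\mu$ and both candidate distributions. Together with Theorem 1, it answers our question.

*Corollary 1:* Let $d\ge3$, and let $N=N_n$ be a sequence of sample sizes. There exist distance-based rules $\delta_N$ and a constant $A$ such that
$$\mathcal E(\delta_N)\le A\inf_h\Delta(n,h)+o(1),\tag{1}$$
uniformly over all distributions for which $\mu$ has a density, if and only if $N/n^{(d-1)/2}\to\infty$. In that case, $\delta^*_{N,k}$ with $k=\lceil\sqrt{N/M}\rceil$ satisfies (1).

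*Proof:* Sufficiency is Theorem 1 with $T=1$. For necessity, use Theorem 3 with $\epsilon=1/\{4(A+1)\}$. The remainder in (1) is then at least $\omega/4-O(1/n)$, and this vanishes only if $N/M\to\infty$. ∎

The same calculation shows that, for $d\ge3$, the remainder in Theorem 2 is optimal up to its logarithmic factor whenever $1/n\ll\sqrt{M/N}\le1$. Thus the single parameter $h$ costs a distance-based rule as much as about $n^{(d-1)/2}$ parameters would.

## IV. More on the Comparison

### A. Equal Sample Sizes

When $N=n$, there are three different situations.

*Corollary 2:* Suppose that $\mu$ has a density.

1) Let $d\le2$, $\kappa_n\to0$, and $k=\lceil\kappa_n^{-1/8}\rceil$. Then $\mathcal E(\delta^*_{n,k})\le C\,\mathcal E(\delta_{n,h})+o(1)$, uniformly over all distributions and bandwidths with $\kappa(n,h)\le\kappa_n$.
2) Let $d=3$. No distance-based rule satisfies (1) with $N=n$. However, for every $\epsilon>0$ there are $k$ and $\eta>0$, depending only on $\epsilon$, such that $\Delta(n,h)\le\eta$ implies $\mathcal E(\delta^*_{n,k})\le\epsilon$.
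3) Let $d\ge4$, $\epsilon>0$, and $n$ be large. There are two problems with Bayes risk zero, on each of which some common bandwidth has error rate at most $\epsilon$. Every distance-based rule using $n$ observations has error rate at least $1/2-\epsilon$ on one of them.

*Proof:* Part 1 is Theorem 1 with $T=1$. In part 2, the first statement is Corollary 1. For the second, note that $M=n$, and choose $k$, $T$, and $\eta$ in this order in Theorem 1. Part 3 is Theorem 3, since $\omega=1$ for large $n$. ∎

### B. Comparison With the Best Number of Neighbors

The proofs of Theorems 1 and 2 rely on the smoothness of $K$. If the benchmark is the nearest neighbor rule with the best $k$, no increase in the sample size is sufficient.

*Theorem 4:* Let $d\ge2$, $0<\epsilon<1/2$, and $n\ge C_\epsilon$. For every $N$, there are two distributions with continuous class densities and Bayes risk zero such that:

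1) under each of them, the $k$-nearest neighbor rule with $n$ observations and a suitable $k$ has error rate at most $2\epsilon$;
2) every distance-based rule using $N$ observations has error rate at least $1/2-\epsilon$ under one of them.

Hence the comparison of guarantees in [1] cannot be strengthened to a distribution-free comparison of actual risks when $d\ge2$.

## V. Concluding Remarks

Distance-based smoothing saves the offline search for a bandwidth. In one or two dimensions, this costs at most a constant factor and a vanishing remainder against bandwidths that are not too sparse. From dimension four onward, it can cost a power of the sample size, whatever measure of evidence is used.

These are worst-case statements, and the difficult problems vary with $n$. We do not claim that the exponents $1/11$ and $1/(d+2)$ in Theorem 1 are sharp. We have also treated the metric as fixed. Data-based standardization and the elliptic kernels of [10, Sec. IV] use more than distances, and our results do not cover them. It would be interesting to know whether elliptic kernels can lower the exponent $(d-1)/2$.

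## Appendix

### A. Structure of the Common Bandwidth Rule

Let $B(x,r)$ be the closed ball, and let $3Q$ be the cube concentric with $Q$ and three times as wide.

*Lemma 1:* Let $Q$ be a unit cube, and let $f$ be $C^2$ on $3Q$ with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$. For $0<\tau,\rho\le1$, the set
$$E=\{x\in Q:\ |f(x)|\ge\tau,\ f\text{ has a zero in }B(x,\rho)\}$$
can be covered by $C\tau^{-1}\rho^{2-d}$ balls of radius $4\rho$.

*Proof:* If $\rho^2\ge\tau/4$, cover all of $Q$. Otherwise $\rho<1/2$. Let $\bar f=\max\{-\tau,\min(f,\tau)\}$. Green's formula gives
$$\int_{3Q}\|\nabla\bar f\|^2=\int_{3Q}\nabla\bar f\cdot\nabla f\le C\tau.$$
Take $x\in E$, say with $f(x)\ge\tau$, and a zero $y\in B(x,\rho)$. By Taylor's formula, $f\ge7\tau/8$ on half of $B(x,\rho)$, and $f\le\tau/8$ on half of $B(y,\rho)$. Poincaré's inequality on $B(x,2\rho)\subset3Q$ then gives
$$\int_{B(x,2\rho)}\|\nabla\bar f\|^2\ge c\tau^2\rho^{d-2}.$$
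So a subset of $E$ with mutual distances exceeding $4\rho$ has at most $C\tau^{-1}\rho^{2-d}$ points. A maximal such subset gives the cover. ∎

We also need Besicovitch's maximal inequality [15, Th. 2.19]. For finite Borel measures $\nu_1,\nu_2$ and $z>0$,
$$\nu_1\{x:\ \nu_2(B(x,r))>z\,\nu_1(B(x,r))\text{ for some }r>0\}\le C\nu_2(R^d)/z.\tag{2}$$
Inequalities of this kind are standard in distribution-free consistency proofs [6].

*Lemma 2:* Let $T\ge1$ and $0<\theta\le1/3$. There is a set $H$, divided into finitely many layers $H_{Q,j}\subset Q$ with $j\ge0$, and there are radii $0<\rho_{Q,j}\le h$, with the following properties.

(a) $\nu(H^c)\le C\{e^{4T^2}\Delta(n,h)+\theta\}$.

(b) If $x\in H_{Q,j}$ and $B=B(x,r)$ with $0<r<\rho_{Q,j}$, then
$$s(x)\int_Bg\,d\mu\ge\nu(B)/2\ge\theta\mu(B)/2.$$

(c) Each cell has at most $C\log(n/\theta)$ layers. The layer $H_{Q,j}$ can be covered by $n_{Q,j}$ balls of radius $\rho_{Q,j}$, where
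$$\sum_{Q,j}(j+1)^dn_{Q,j}\le C(M/T)\{\log(1/\theta)\}^C.$$

*Proof:* Rescale so that $h=1$. Put $\lambda=n\mu$ and
$$F(x)=\int g(y)K(x-y)\,\lambda(dy),\quad V(x)=\int K^2(x-y)\,\lambda(dy),\quad f=F/\sqrt V.$$
The score of $\delta_{n,h}$ at $x$ has mean $F$ and variance $\sigma^2=V-F^2/n$.

*Step 1: Regular cells.* For a cell with center $z_Q$, let
$$m_Q=\lambda(Q),\qquad W_Q=\int e^{-\|y-z_Q\|^2/8}\lambda(dy).$$
Call $Q$ regular if $m_Q\ge m_0=C_1e^{4T^2}$ and $m_Q\ge\theta W_Q$, where $C_1$ is a large constant. Since $\sum W_Q\le Cn$, the other cells have total $\mu$-mass at most $m_0\kappa+C\theta$. There are at most $n\kappa$ regular cells, and $V\ge cm_Q$ on $3Q$.

Let $G$ be the set of points of regular cells at which $sf\ge T$. Consider a point of a regular cell outside $G$. If $sf<-2T$, Chebyshev's inequality shows that $\delta_{n,h}$ errs there with probability at least $3/4$. Otherwise $|f|\le2T$, and $n\ge m_0\ge8T^2$ gives $\sigma^2\ge V/2$. The summands are bounded, so the Berry–Esseen theorem gives an error probability of at least
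$$\Phi(-\sqrt2\,T)-C/\sqrt{m_0}\ge ce^{-2T^2},$$
where $\Phi$ is the standard normal distribution function. Hence
$$\nu(G^c)\le C\{e^{4T^2}\Delta(n,h)+\theta\}.\tag{3}$$

*Step 2: Derivatives of $f$.* Let $R=C_2\sqrt{\log(1/\theta)}$ and $U_Q=\lambda(B(z_Q,R))$, so that $\sum U_Q\le CR^dn$. If $C_2$ is large, then $U_Q\ge m_Q$, and
$$(1+\|x-y\|^2)K(x-y)\le\theta e^{-\|y-z_Q\|^2/8}\quad\text{for }x\in3Q,\ \|y-z_Q\|>R.$$
Let $Q$ be regular and $x\in3Q$. Split the following integrals at $\|y-z_Q\|=R$, using the Cauchy–Schwarz inequality for the inner part of the first:
$$\int(1+\|x-y\|^2)K(x-y)\,\lambda(dy)\le CR^2\sqrt{U_QV}+m_Q\le CR^2\sqrt{U_QV},$$
$$\int(1+\|x-y\|^2)K^2(x-y)\,\lambda(dy)\le CR^2V+m_Q\le CR^2V.$$
Up to constants, these integrals bound $F$ and $V$, respectively, together with their first two derivatives. Therefore $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $\Lambda_Q=CR^6\sqrt{U_Q}$ on $3Q$. Put $\tau_Q=T/\Lambda_Q$, which is at most $1$ because $U_Q\ge m_0$.

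*Step 3: Layers.* Let $\rho(x)=\min\{1,\operatorname{dist}(x,\{f=0\})\}$. On $G\cap Q$ we have $\rho(x)\ge\tau_Q$. For $j\ge0$ with $\rho_{Q,j}=2^j\tau_Q\le1$, define
$$G_{Q,j}=\{x\in G\cap Q:\ \rho_{Q,j}\le\rho(x)<2\rho_{Q,j}\}.$$
There are at most $1+\log_2\Lambda_Q\le C\log(n/\theta)$ such layers. By Lemma 1 applied to $f/\Lambda_Q$, the layer $G_{Q,j}$ is covered by $n_{Q,j}\le C\tau_Q^{-1}\rho_{Q,j}^{2-d}$ balls of radius $\rho_{Q,j}$. This is also true, trivially, if $2\rho_{Q,j}>1$.

For $d\ge3$, it follows that $\sum_j(j+1)^dn_{Q,j}\le C\tau_Q^{1-d}$. For $d\le2$, the sum is at most
$$C\tau_Q^{-1}\{1+\log(1/\tau_Q)\}^3\le C\tau_Q^{-3/2}.$$
In both cases it is at most $CT^{-1}R^CU_Q^\gamma$, where $\gamma=\max\{3/4,(d-1)/2\}$. Now sum over the regular cells. If $d\ge3$, use $\sum U_Q^\gamma\le(\sum U_Q)^\gamma$. If $d\le2$, use $\sum U_Q^{3/4}\le(\sum U_Q)^{3/4}(n\kappa)^{1/4}$. This gives the bounds in (c).

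*Step 4: Ball averages.* Let $H$ consist of the points $x\in G$ such that every ball $B$ centered at $x$ satisfies
$$\nu(B\setminus G)\le\nu(B)/4\quad\text{and}\quad\nu(B)\ge\theta\mu(B).$$
Put $H_{Q,j}=H\cap G_{Q,j}$. Two applications of (2) with $\nu_1=\nu$ give $\nu(G\setminus H)\le C\nu(G^c)+C\theta$. With (3), this proves (a).

On a ball $B$ as in (b), $f$ has no zero, and so $s=s(x)$ on $B\cap G$. Thus $s(x)\int_Bg\,d\mu\ge\nu(B)-2\nu(B\setminus G)$, which proves (b). ∎

### B. Proof of Theorem 1

Put $\theta=\max\{k^{-1/11},(kM/(TN))^{1/(d+2)}\}$. We may assume that $\theta$ is below a small constant and that $e^{4T^2}\kappa\le1$, since otherwise the bound is trivial. Then $n\ge e^{4T^2}$, so $M\ge T$ and $p:=2k/N\le2\theta$. Apply Lemma 2 with this $\theta$. For $x\in H_{Q,j}$, write $\rho=\rho_{Q,j}$ and $s=s(x)$. Let $r(x)$ be the least radius with $\mu(B(x,r(x)))=p$.

*Step 1: Most neighborhoods are small.* Let $\Gamma=800/\theta$ and $\ell_{Q,j}=\rho_{Q,j}/\{\Gamma(j+1)\}$. Cut each layer into at most $C\Gamma^d(j+1)^dn_{Q,j}$ sets of diameter at most $\ell_{Q,j}$. If one of these sets contains a point with $r(x)>\ell_{Q,j}$, then its mass is less than $p$. So the set $H'$ of points of $H$ with $r(x)\le\ell_{Q,j}$ satisfies
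$$\mu(H\setminus H')\le C\theta^{-d-1}kM/(TN)\le C\theta.\tag{4}$$

*Step 2: The Gaussian tail.* For $x\in H'$, put
$$J(x)=\int_{\|y-x\|\ge\rho}\exp\{-9\|y-x\|^2/2r(x)^2\}\,\mu(dy).$$
Divide $H'\cap H_{Q,j}$ into the sets $E_{Q,j,i}$, $i\ge0$, on which $2^{-i-1}\ell_{Q,j}<r(x)\le2^{-i}\ell_{Q,j}$. A cube of diameter $2^{-i-1}\ell_{Q,j}$ that meets $E_{Q,j,i}$ has mass less than $p$. Summing over a grid of such cubes gives, for every $y$,
$$\int_{E_{Q,j,i}}e^{-\|y-x\|^2/r(x)^2}\mu(dx)\le Cp.$$
On $E_{Q,j,i}$ we have $r(x)\le h$ and $e^{-\rho^2/r(x)^2}\le r(x)^2/\rho^2$. Therefore the integrand of $J(x)$ is at most
$$e^{-\|y-x\|^2/r(x)^2}\;e^{-\operatorname{dist}(y,Q)^2/h^2}\;4^{-i}\,\Gamma^{-2}(j+1)^{-2}.$$
Integrate in $x$, sum over $i$, $j$, and $Q$, and then integrate in $y$. The result is
$$\int_{H'}J\,d\mu\le Cp/\Gamma^2.\tag{5}$$

*Step 3: Four likely events.* Let $b=\theta^{-4}$ and $S(r)=\sum_{D_i\le r}(sY_i-\theta/4)$. For $x\in H'$, consider the following events:

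1) $D_k\le r(x)$;
2) $\sum_{D_i\ge\rho}\exp\{-9D_i^2/2r(x)^2\}\le k/\Gamma$;
3) $S(r)\ge-b$ for all $r<\rho$;
4) the class of the nearest neighbor has at least $162\,\theta^{-10}$ training observations.

We show that each failure probability, integrated over $H'$ against $\mu$, is at most $C\theta$. For the first event, Chebyshev's inequality gives the bound $2/k$. For the second, Markov's inequality and (5) give $C/\Gamma$.

For the third, let $r_l$ be the least radius with $N\mu(B(x,r_l))=l$, for $l<N$, and put $r_N=\infty$. If $r_l<\rho$, Lemma 2(b) gives $ES(r_l)\ge\theta l/4$. The variance is at most $4l$, so Bernstein's inequality gives
$$P\{S(r_l)<\theta l/8\}\le e^{-c\theta^2l}.$$
The shell between $r_l$ and $r_{l+1}$ contains more than $\theta l/16$ observations with probability at most $Ce^{-\theta l/16}$. Summed over $l\ge l_0=\lceil\theta^{-3}\rceil$, these probabilities total at most $C\theta$. Outside these events, $S(r)\ge0$ for $r_{l_0}\le r<\rho$, because each summand is at least $-2$. By Markov's inequality, $B(x,r_{l_0})$ contains more than $b/2$ observations with probability at most $C\theta$. This handles the smaller radii.

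For the fourth, add the query point, with its label, to the sample. Each of the $N+1$ points is the nearest neighbor of at most $C$ others [7, Ch. 11]. So at most $C\theta^{-10}$ points have their nearest neighbor in a class of size at most $162\,\theta^{-10}+1$. By exchangeability, the failure probability is at most $C\theta^{-10}/N$. This is at most $C\theta$, since $N\ge k\ge\theta^{-11}$.

*Step 4: The decision is correct on these events.* Fix $t\le D_k/3$. Put $W=\sum_{D_i<\rho}w_i$ and $W'=\sum_{D_i\ge\rho}w_i$. The first $k$ neighbors contribute to $W$, so $W\ge kw_k$. For $i>k$, the ratio $w_i/w_k$ increases with $t$, and $w_k=e^{-9/2}$ at $t=D_k/3$. The first two events therefore give
$$W'\le e^{9/2}kw_k/\Gamma\le\theta W/8.$$
The weights decrease with $i$, so summation by parts and the third event give
$$\sum_{D_i<\rho}w_i(sY_i-\theta/4)\ge-bw_1.$$
With $Z=(W+W')/w_1$, we obtain
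$$s\sum_iw_iY_i\ge\theta W/8-bw_1\ge w_1(\theta Z/9-b).\tag{6}$$

Suppose that $s\sum w_iY_i\le0$ at this bandwidth. Then (6) gives $Z\le9\theta^{-5}$ and $|\sum w_iY_i|\le bw_1$. For the class $y$ of the nearest neighbor, the fourth event gives
$$v_y\ge w_1^2(1-Z^2/N_y)\ge w_1^2/2.$$
Hence $\alpha_t(x)\le\sqrt2\,b$.

On the other hand, $v_++v_-\le\sum w_i^2\le w_1^2Z$ for every $t$. At $t=D_k/3$, we have $Z\ge e^{-9/2}k\ge e^{-9/2}\theta^{-11}$. So (6) gives
$$\alpha_{D_k/3}(x)\ge(\theta Z/9-b)/\sqrt Z\ge c\,\theta^{-9/2}>\sqrt2\,b,$$
because $\theta$ is small. Every maximizer of $\alpha_t(x)$ therefore yields the label $s$.

Since $\nu\le\mu$, we conclude from (4) and Step 3 that $\mathcal E(\delta^*_{N,k})\le\nu(H^c)+C\theta$. Lemma 2(a) completes the proof. ∎

### C. Proof of Theorem 2

We may assume $M\le N$, so that $n\le N^{4/3}$. Put $L=\log N$, and apply Lemma 2 with $T=1$ and $\theta=1/N$.

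Cut each layer by a grid of cubes of diameter $\rho_{Q,j}/2$. This gives $M'\le CML^C$ nonempty pieces $E$. Let $E^+$ be the set of points within distance $\rho_{Q,j}/2$ of $E$. Every point belongs to at most $CL$ of the sets $E^+$, so $\sum\mu(E^+)\le CL$. For $x\in E$, the ball $B_x=B(x,\rho_{Q,j}/2)$ satisfies $E\subset B_x\subset E^+$.

The argument at a fixed $x$ now follows [1]. Let $N_B$ and $S_B$ be the number of observations and the sum of the labels in a ball $B$ centered at $x$. Apply Bernstein's inequality to the balls of mass $l/N$ and to the shells between them. With probability at least $1-C/N$, all balls centered at $x$ satisfy
$$|N_B-N\mu(B)|+\Big|S_B-N\int_Bg\,d\mu\Big|\le C_3\sqrt{L\{N\mu(B)+L\}},\tag{7}$$
where $C_3$ is an absolute constant.

Call $B$ significant if $|S_B|\ge a\sqrt{N_BL}>0$. Such a ball has $N_B\ge a^2L$. If $a$ is large, (7) then gives $N\mu(B)\le2N_B$, and the right side of (7) is smaller than $|S_B|$. So $S_B$ has the sign of $\int_Bg\,d\mu$. By Lemma 2(b), every significant ball inside $B_x$ gives the label $s(x)$.

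Moreover, (7) and Lemma 2(b) show that $B_x$ itself is significant if
$$N\nu(E)\ge C_4\sqrt{L\{N\mu(E^+)+L\}}$$
for a large constant $C_4$. On such pieces, the error probability is at most $C/N$. By the Cauchy–Schwarz inequality, the remaining pieces have total $\nu$-mass at most
$$CL\{\sqrt{M'/N}+M'/N\}\le C\sqrt{M/N}\,L^C.$$
Adding $\nu(H^c)$ proves the theorem. ∎

### D. Proofs of Theorems 3 and 4

*Construction.* Put $\eta=\epsilon/4$. We first choose a continuous, odd, compactly supported function $\psi$ such that:

- $\int|\psi|=1$, and all moments of $\psi$ of order less than $2d$ vanish;
- $\psi\ge0$ on $[1,2]$, and $\int_{1\le|z|\le2}|\psi|\ge1-\eta$.

To construct it, take a nonzero continuous odd $\psi_0$ supported in $1\le|z|\le2$, with $\psi_0\ge0$ on $[1,2]$. For odd $l<2d$, take continuous odd functions $\chi_l$ supported in the same set, with $\int z^j\chi_l=\mathbf 1\{j=l\}$ for odd $j<2d$. Then normalize
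$$\psi_0(z)-\sum_l\Big(\int y^l\psi_0(y)\,dy\Big)L^{-l-1}\chi_l(z/L).$$
The correction has $L^1$ norm $O(1/L)$, so a large $L>2$ works. The support of $\psi$ lies in $[-2L,2L]$.

Write $x=(x_1,x')$. Fix a unit vector $u\in R^{d-1}$ and a smooth density $\phi$ supported in $\|x'\|\le1/6$. For small $\beta>0$, the distribution $P_\pm$ has the following parts:

- a slab of mass $1-6\eta$, with density proportional to $|\psi(x_1/\beta)|\phi(x')$, on which $g=\pm\omega\operatorname{sgn}\psi(x_1/\beta)$;
- for $y=1$ and $y=-1$, a cluster of mass $\eta$ and label $y$ at $(y,-u)$;
- for $y=1$ and $y=-1$, a cluster of mass $2\eta$ and label $-y$ at $(y,2u)$.

Each cluster has a continuous density supported within distance $\beta^2$ of its center, and it is the same under $P_+$ and $P_-$. The priors are equal, and the class densities are continuous. We call the part $\beta\le|x_1|\le2\beta$ of the slab its core.

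*Common bandwidths.* Define $h_\pm$ by $2h_+^2\log2=1$ and $2h_-^2\log2=6$. For either bandwidth, the slab contributes $O(\beta^2)$ to $E[YK\{(x-X)/h\}]$, because the moments of $\psi$ of orders $0$ and $1$ vanish. Up to an error of at most $C_\epsilon\beta^2$, this expectation equals
$$\eta\left\{e^{-(x_1-1)^2/2h^2}-e^{-(x_1+1)^2/2h^2}\right\}\left\{e^{-\|x'+u\|^2/2h^2}-2e^{-\|x'-2u\|^2/2h^2}\right\}.$$
The first factor in braces has the sign of $x_1$, and its modulus is at least $c|x_1|$ for $|x_1|\le2$. The second has the sign of $3-6x'\cdot u-2h^2\log2$. The quantity $3-6x'\cdot u$ lies in $[2,4]$ on the slab, and it equals $9$ and $-9$ at the cluster centers.

Therefore, under $P_\pm$ with bandwidth $h_\pm$ and small $\beta$, the expectation has the correct sign on the core and on the clusters. Its modulus is at least $c\eta\beta$ on the core and at least $c\eta$ on the clusters.

Take $\beta=A_\epsilon/\sqrt n$, where $A_\epsilon$ is a large constant and $n$ is large. Hoeffding's inequality bounds the error probability by $\eta$ on the core and by $e^{-c\eta^2n}$ on the clusters. The rest of the slab has $\nu$-mass at most $\eta\omega$. Finally, $\kappa(n,h_\pm)\le C/n$, because the support is bounded. This proves part 1 of Theorem 3.

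*Distance-based rules.* Fix $x$ in the slab. Let $q$ be the density of $\|X'-x'\|^2$ when $X'$ has density $\phi$. For $v>0$,
$$q(v)=\tfrac12v^{(d-3)/2}\int_{\|e\|=1}\phi(x'+\sqrt v\,e)\,de,$$
and $q$ vanishes outside $[0,1/9]$. Hence $q(v)\le Cv^{(d-3)/2}$ and $|q^{(d)}(v)|\le Cv^{-(d+3)/2}$ for $v>0$. Put
$$\Psi(v)=\int\psi(z)\,q\{v-(\beta z-x_1)^2\}\,dz,$$
and define $\bar\Psi$ in the same way with $|\psi|$ in place of $\psi$.

The shifts $(\beta z-x_1)^2$ are at most $v_0=16L^2\beta^2$. First,
$$\int_0^{2v_0}|\Psi|\le\int_0^{2v_0}q\le Cv_0^{(d-1)/2}.$$
For $v>2v_0$, expand $q$ about $v$ to degree $d-1$ in the shift. The Taylor polynomial has degree at most $2d-2$ in $z$, so its integral against $\psi$ is zero. Thus $|\Psi(v)|\le Cv_0^dv^{-(d+3)/2}$. Altogether,
$$\int|\Psi|\le C_\epsilon\beta^{d-1}.$$

Under $P_\pm$, the density of $(\|X-x\|^2,Y)$ at $(v,y)$ is
$$\tfrac12(1-6\eta)\{\bar\Psi(v)\pm y\omega\Psi(v)\}$$
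plus a common term from the clusters. Use $(\sqrt{p_1}-\sqrt{p_2})^2\le(p_1-p_2)^2/(p_1+p_2)$ and $|\Psi|\le\bar\Psi$. The squared Hellinger distance between these two laws is at most
$$2\omega^2\int\Psi^2/\bar\Psi\le C_\epsilon\omega^2\beta^{d-1}.$$
So the total variation distance between the two laws of the $N$ labeled distances is at most
$$(C_\epsilon N\omega^2\beta^{d-1})^{1/2}.\tag{8}$$
This is at most $\eta$ when $c_\epsilon$ is small.

The Bayes labels at $x$ are opposite under $P_+$ and $P_-$. By Le Cam's two-point argument [16, Ch. 2], the two error probabilities of a distance-based rule at $x$ sum to at least $1-\eta$. Integrating over the slab shows that one of the two excess risks is at least
$$\tfrac12(1-6\eta)(1-\eta)\omega\ge(1/2-\epsilon)\omega.$$
This proves Theorem 3. ∎

*Proof of Theorem 4.* Use the same construction with $\omega=1$, and take $\beta$ so small that (8) is at most $\eta$. Part 2 follows as above.

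For part 1, consider a point of the core with $x_1>0$; the case $x_1<0$ is symmetric. For small $\beta$, its neighbors appear in the following order: the whole slab, and then the clusters at $(1,-u)$, $(-1,-u)$, $(1,2u)$, and $(-1,2u)$. These clusters have labels $+,-,-,+$.

The label sum over the slab is $O_P(\sqrt n)$, and so are the fluctuations of all five group sizes. Their laws do not depend on $\beta$. With $k=\lfloor(1-11\eta/2)n\rfloor$, the vote is $\eta n/2+O_P(\sqrt n)$, which is correct under $P_+$. With $k=\lfloor(1-3\eta)n\rfloor$, the vote is $-\eta n+O_P(\sqrt n)$, which is correct under $P_-$. The complement of the core has mass at most $7\eta$. Hence the error rate is at most $7\eta+o(1)$, which is at most $2\epsilon$ for large $n$. ∎
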